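\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{The critical noise of finite-$N$ consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much noise Consensus-Based Optimization (CBO) with $N$ independently driven agents can carry and still reach consensus. For drift $\lambda$ and noise strength $\sigma$, the exact almost sure rate of consensus is $\lambda-\sigma^2\gamma_N$, where $\gamma_N$ does not depend on the objective. Our main result is that, for anisotropic noise,
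\[
\gamma_N=\frac{\ln\ln\ln N+O(1)}{2\ln N},
\]
whereas $\gamma_2=-1/4$ and $\gamma_3=-1/6$. Noise therefore stabilizes the smallest swarms, but destabilizes every sufficiently large one, and consensus is lost at $\sigma^2\sim2\lambda\ln N/\ln\ln\ln N$. For isotropic noise in dimension $D$ the same law holds with the additional term $(D-1)/2$. Below the threshold we prove almost sure global exponential stability for a class of non-convex objectives that includes the Rastrigin function. Above it, consensus has probability zero for every locally Lipschitz objective.
\end{abstract}

\section{Introduction}

\subsection{Outline}

Many applications ask for a global minimizer of a non-convex function $f:\R^D\to\R$ of which only point values are available. Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a metaheuristic for this task. It moves $N\ge2$ agents $Z_t^1,\dots,Z_t^N\in\R^D$ around the weighted mean
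\begin{equation}
\nu_t=\sum_{m=1}^Na_m(Z_t)Z_t^m,\qquad a_m(Z)=\frac{\exp(-\alpha f(Z^m))}{\sum_{k=1}^N\exp(-\alpha f(Z^k))},\qquad\alpha>0.
\end{equation}
In the anisotropic version \cite{CJLZ}, the agents solve the stochastic differential equation (SDE)
\begin{equation}\label{eq:cbo}
dZ_t^n=-\lambda(Z_t^n-\nu_t)\,dt+\sigma(Z_t^n-\nu_t)\circ dW_t^n,\qquad n=1,\dots,N,
\end{equation}
where $\circ$ is the Hadamard product and the $W^n$ are independent Brownian motions. In the isotropic version, the noise term is $\sigma|Z_t^n-\nu_t|\,dW_t^n$. Exploration calls for large $\sigma$, but the agents must eventually agree on a point. How large may $\sigma$ be?

The mean-field theory works under the mean square conditions $2\lambda>\sigma^2$ and $2\lambda>D\sigma^2$, respectively \cite{FKR1,FKR2}. For finite $N$, a common noise makes the differences of agents explicitly solvable \cite{HJK}. With independent noises, sufficient conditions for consensus are known for time-discrete schemes \cite{KHJK} and for a modified model \cite{CLS}. For the SDE itself, Gerber, Hoffmann, Kim and Vaes \cite[Theorem 2.4]{GHKV} prove almost sure exponential convergence when $f$ is bounded and Lipschitz. Their admissible $\sigma$ is exponentially small in $\alpha(\sup f-\inf f)$.

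Our starting point is the work of G\"ottlich, Heieck and Neuenkirch \cite{GHN}, who project the finite system onto the orthogonal complement of the consensus states. They state that \eqref{eq:cbo} reaches consensus almost surely for all $\lambda,\sigma>0$, with exact rate $\lambda+\sigma^2/2$, and interpret this as stabilization by noise. They leave the isotropic case open. Their derivation interchanges the projection with the Hadamard product (see Subsection \ref{sec:descr}), which removes the random motion of the mean of the swarm. Each agent contributes to this motion with weight $1/N$ only. Nevertheless, we show that it changes the rate for every $N$ and reverses the effect of the noise for large $N$.

Put $q=1$ for anisotropic and $q=D$ for isotropic noise. We proceed in two stages.
\begin{itemize}
\item In Section \ref{sec:equal} we study the system with equal weights $a_m=1/N$, which governs CBO near consensus. We prove that its Lyapunov exponent satisfies
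\begin{equation}\label{eq:law}
\gamma_{N,q}=\frac{q-1}{2}+\frac{\ln\ln\ln N+O(1)}{2\ln N},\qquad N\to\infty.
\end{equation}
This is our main result, Theorem \ref{thm:law}.
\item In Section \ref{sec:full} we return to the full system. For every locally Lipschitz $f$, consensus can only occur with exact rate $\lambda-\sigma^2\gamma_{N,q}$. It has positive probability if this number is positive, and probability zero if it is negative (Theorem \ref{thm:rate}). For bounded, uniformly continuous perturbations of strongly convex functions we obtain almost sure global stability (Theorem \ref{thm:global}).
\end{itemize}
Section \ref{sec:ras} spells out the resulting phase diagram for the Rastrigin function.

Writing a Lyapunov exponent as an average over the sphere, and using it to decide local stability, goes back to Khasminskii \cite{Kh}. For a different consensus model, such exponents are studied in \cite{CV}. The difficulty here is the dependence on $N$. The closest earlier work is the non-rigorous analysis of globally coupled maps by Takeuchi et al.\ \cite{TCGPT}. They view the logarithms of the components of a tangent vector as Brownian particles in a box of width $\ln N$, a picture that also guides our proof. Applied to CBO, it suggests the limit $(q-1)/2$ and a correction of order $1/\ln N$. The universality of that correction was questioned in \cite{VLP}. By \eqref{eq:law}, the correction for CBO is larger by an unbounded factor, and this factor decides its sign.

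\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\hat x=x/|x|$, where $\hat0$ is a fixed unit vector. The set of consensus states is $\mathcal G^\star=\{z\in(\R^D)^N:z^1=\dots=z^N\}$. The \emph{drift} of a real It\^o process $X$ is the coefficient of $dt$ in $dX$, and its \emph{volatility} is $\vol(X)=(d\langle X\rangle/dt)^{1/2}$. Throughout,
\[
L=\ln N.
\]
The positive constants $c,C$ may change from line to line and never depend on the initial state, which is deterministic. Auxiliary symbols are local to the subsection or proof in which they are introduced.

\section{Equal-Weight System}\label{sec:equal}

In this section, constants depend only on $q$ unless stated otherwise.

\subsection{System Description}

Let $H=\{y\in(\R^q)^N:\sum_iy_i=0\}$. For $\ell\in\R$ and independent Brownian motions $W_i$ in $\R^q$, consider the system
\begin{equation}\label{eq:lin}
dy_i=-\ell y_i\,dt+|y_i|\,dW_i-dU,\qquad dU=\frac1N\sum_j|y_j|\,dW_j
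\end{equation}
on $H$, with generator $\A_\ell$. It describes the deviations of the agents from their mean. The coefficients are Lipschitz and positively homogeneous, and the solution for $\ell$ is $e^{-\ell t}$ times the solution for $\ell=0$. We set
\[
R=\Big(\sum_i|y_i|^2\Big)^{1/2},\qquad M=\sum_i|y_i|,\qquad b=\frac RN,\qquad\kappa=\frac1{R^4}\sum_i|y_i|^4 .
\]
The processes $B_i=\int\hat y_i\cdot dW_i$ are independent real Brownian motions. The covariance rate of $U$ is $b^2I_q$, and that of $y_i$ is $\varsigma_i^2I_q$ with
\[
\varsigma_i^2=(1-2/N)|y_i|^2+b^2.
\]
It\^o's formula gives
\begin{equation}\label{eq:R}
\A_\ell R^2=\big(q(1-\tfrac1N)-2\ell\big)R^2,\qquad d\ln R=\big(\tfrac q2(1-\tfrac1N)-\ell-\kappa\big)dt+d\Xi,
\end{equation}
where $d\Xi=R^{-2}\sum_i|y_i|^2dB_i$ and $\vol(\Xi)^2=\kappa\le1$. In particular, a nonzero solution never reaches $0$.

\subsection{The Lyapunov Exponent}

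\begin{lemma}[Lyapunov Exponent]\label{lem:exp}
There is a number $\gamma_{N,q}$ with the following property. For every $\varepsilon>0$ there are smooth functions $V_\pm$ on $H\setminus\{0\}$ such that $V_\pm-\ln R$ is homogeneous of degree zero and
\[
\A_0V_+\le\gamma_{N,q}+\varepsilon,\qquad\A_0V_-\ge\gamma_{N,q}-\varepsilon.
\]
If $\mu$ is an invariant probability measure of the direction $y/R$, then
\begin{equation}\label{eq:gamma}
\gamma_{N,q}=\frac q2\Big(1-\frac1N\Big)-\int\kappa\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $N=2$ we have $\kappa\equiv1/2$ and can take $V_\pm=\ln R$. Let $N\ge3$. The direction $y/R$ solves an SDE with Lipschitz coefficients on the unit sphere $\mathbb S$ of $H$, so it has an invariant probability measure. Its generator $\mathcal L$ has smooth coefficients. It is elliptic on the open set $O\subset\mathbb S$ where at most one $y_i$ vanishes, because any $N-1$ of the noises span $H$. The set $O$ is connected, since its complement is a finite union of subspheres of codimension at least two.

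As $\varsigma_i\ge b>0$, the occupation times formula shows that $y_i$ spends zero time at $0$. Every invariant probability measure is therefore carried by $O$. By elliptic regularity and the strong maximum principle, it has a strictly positive density there. Distinct ergodic measures are mutually singular, so $\mu$ is unique.

Let $Q=\A_0\ln R$. The minimax theorem gives
\[
\inf_{\psi\in C^\infty(\mathbb S)}\max_{\mathbb S}(Q+\mathcal L\psi)=\max_{\pi}\inf_{\psi\in C^\infty(\mathbb S)}\int(Q+\mathcal L\psi)\,d\pi,
\]
where $\pi$ runs over the probability measures on $\mathbb S$. The inner infimum is $-\infty$ unless $\int\mathcal L\psi\,d\pi=0$ for all $\psi$. For a well-posed martingale problem, this condition implies that $\pi$ is invariant (Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}). Hence both sides equal $\int Q\,d\mu$, which yields $V_+$. The same argument for $-Q$ yields $V_-$.
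\end{proof}

The martingale parts of $V_\pm(y_t)$ have bounded volatility. Hence $t^{-1}\ln R_t\to\gamma_{N,q}-\ell$ almost surely, from every nonzero initial state. We have $\kappa\equiv1/2$ also for $(N,q)=(3,1)$, and in general $\kappa\le\max_i|y_i|^2/R^2\le1-1/N$. Thus
\begin{equation}\label{eq:small}
\gamma_{2,q}=\frac{q-2}4,\qquad\gamma_{3,1}=-\frac16,\qquad\gamma_{N,q}\ge\Big(1-\frac1N\Big)\frac{q-2}{2}.
\end{equation}

The following picture motivates the next two subsections and is not used in the proofs. For $\ell=(q-1)/2$, the ``mass'' $|y_i|$ is nearly a martingale as long as $|y_i|\gg b$. The common noise $U$ creates new mass on the scale $b=R/N$, at a total rate of order $R$. Rare agents carry this mass from the scale $R/N$ to the scale $R$ in time about $2L$. Their arrival times are spread over a window whose length is a power of $L$. As a result, of order $\ln L$ dyadic scales contribute equally to $\int R\,dt$. Each cycle thus multiplies the mass by a factor of order $\ln L$, which gives the rate $\ln\ln L/(2L)$.

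For the rest of this section, $N$ is sufficiently large.

\subsection{Upper Bound}

Let $\ell=(q-1)/2$ and $\Lambda=K\ln L$, with a constant $K$ chosen below. Define $p=1+\delta$ by $N^{\delta/p}=\Lambda$, so that $\delta=(\ln\ln L+O(1))/L$. We use a regularized $p$-norm $S$, and put
\[
\rho_i=(|y_i|^2+b^2)^{1/2},\quad S=\Big(\sum_i\rho_i^p\Big)^{1/p},\quad w_i=\frac{\rho_i^p}{S^p},\quad\theta_i=\frac b{\rho_i},\quad r=\frac RS\le1 .
\]
The drift of $\rho_i^2$ is at most $\rho_i^2(1+q\theta_i^2)$. Its martingale part is $2\rho_i^2\,d\Theta_i$, where
\[
d\Theta_i=(1-\theta_i^2)\,dB_i+d\xi_i,\qquad d\xi_i=\rho_i^{-2}(b^2d\Xi-y_i\cdot dU).
\]
Here $\vol(\xi_i)\le2\theta_i$ and $d\langle B_i,\xi_i\rangle\ge-dt/N$, so $\vol(\Theta_i)^2\ge1-2\theta_i^2-2/N$. The drift of $\rho_i^p$ is therefore at most
\[
\tfrac p2\rho_i^p\big(1+q\theta_i^2-(1-\delta)\vol(\Theta_i)^2\big)\le\tfrac p2\rho_i^p\big(\delta+(q+2)\theta_i^2+2/N\big).
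\]
Jensen's inequality gives $\sum_iw_i\theta_i\le(\sum_iw_i\theta_i^p)^{1/p}=r/\Lambda$. With $d\Theta=\sum_iw_i\,d\Theta_i$ and $v=\vol(\Theta)$, we obtain $d\ln S=\beta\,dt+d\Theta$, where
\[
\beta\le\frac\delta2+\frac1N+\frac{Cr}\Lambda-\frac{v^2}2,\qquad\Big|v-\Big(\sum_iw_i^2\Big)^{1/2}\Big|\le\frac{3r}\Lambda .
\]
Again by Jensen's inequality,
\[
\sum_iw_i^2\le\sum_iw_i^{2/p}=\Big(1+\frac1N\Big)r^2\le\Big(\sum_iw_i^2\Big)^{2/p-1}.
\]
Since $L^\delta\to1$, it follows that $v\le2r$ everywhere, and $v\ge r/2$ if $r\ge1/L$. Consequently,
\begin{equation}\label{eq:beta}
\beta\le\frac\delta2+\frac1{L^2}+\frac{Cr}\Lambda-\frac{r^2}8 .
\end{equation}

A correction term converts the gain $r^2$ into a gain that is almost linear in $r$. Let $\eta=1/\ln L$. We have $\vol(\ln r)^2\ge(\sqrt\kappa-v)^2\ge\kappa-4r$. By \eqref{eq:R} and \eqref{eq:beta},
\[
\frac{\A_\ell r^{1+\eta}}{(1+\eta)r^{1+\eta}}\ge\frac{1-\kappa}2+\frac{\eta\kappa}2-\frac q{2N}-\beta-4r\ge\frac\eta4-5r .
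\]
Thus $\A_\ell r^{1+\eta}\ge\eta r^{1+\eta}/4-10r^2$, and $V=\ln S-r^{1+\eta}/80$ satisfies
\[
\A_\ell V\le\frac\delta2+\frac1{L^2}+\frac r{\ln L}\Big(\frac CK-\frac{r^\eta}{320}\Big).
\]
Take $K=320\,eC$. If $r\ge1/L$, then $r^\eta\ge1/e$ and the last term is nonpositive. Otherwise it is at most $1/L$. As $V-\ln R$ is smooth and homogeneous of degree zero, we conclude that
\begin{equation}\label{eq:upper}
\gamma_{N,q}-\frac{q-1}2\le\frac\delta2+\frac2L\le\frac{\ln\ln L+C}{2L}.
\end{equation}

\subsection{Lower Bound}

We now damp the system at the claimed rate and show that it still does not decay faster than $e^{-2t/L}$. Let
\[
\Lambda=c_0\ln L,\quad\delta=\frac{\ln\Lambda}L,\quad\ell=\frac{q-1+\delta}2,\quad\tau=\lceil L^{1/4}\rceil,\quad h=e^{-\tau},\quad\varepsilon=N^{-5/4}.
\]
The constant $c_0$ is chosen at the end. It affects how large $N$ must be, but none of the constants in the lemmas below. Note that $1/h=N^{o(1)}$, that $h$ is smaller than any power of $1/L$, and that $(\delta\tau)^2=o(1/L)$.

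We measure the state by the norm $X=\max(R,h^4M)$, and let $\zeta_+$ be the first time at which $X\ge2$. On $\{X\le2\}$ we have $R\le2$ and $M\le2h^{-4}$. Let
\[
k(z)=(|z|^2+\varepsilon^2)^{1/2},\qquad\text{so that}\qquad0<\Delta k=\frac{q-1}k+\frac{\varepsilon^2}{k^3}\le\frac qk .
\]
With $\mathcal B=\{i:|y_i|\le N^{-1/2}\}$, define
\[
I(y)=\frac1{2N}\sum_{i,j\in\mathcal B}(y_i\cdot y_j)\,\Delta k(y_i-y_j),\qquad m(y)=\sum_i|y_i|\,\one_{\{h^7\le|y_i|\le h^6\}}.
\]
Here $I$ is the rate at which mass is created, and $m$ is mass that is about to reach the largest scales. The first four lemmas show that $m$ leads to the creation of at least $c\,m\ln L$ new mass.

\begin{lemma}[Positivity]\label{lem:pos}
We have $I\ge0$. If $s\ge\varepsilon$ and $n$ of the indices $i\in\mathcal B$ satisfy $|y_i|\ge s$, then $I\ge c\,sn^2/N$.
\end{lemma}

\begin{proof}
We start from $k(z)-\varepsilon=(4\pi)^{-1/2}\int_0^\infty(1-e^{-t|z|^2})e^{-t\varepsilon^2}t^{-3/2}dt$. The Fourier representation of the Gaussian gives
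\[
\Delta k(z)=\int_{\R^q}|\xi|^2\cos(\xi\cdot z)\,\Pi(\xi)\,d\xi,\qquad\Pi(\xi)=c\int_0^\infty e^{-|\xi|^2/(4t)-t\varepsilon^2}\,t^{-(q+3)/2}\,dt .
\]
Restricting to $|\xi|^2\le t\le2|\xi|^2$ shows that $\Pi(\xi)\ge c|\xi|^{-q-1}$ for $|\xi|\le1/\varepsilon$. With $\Psi(\xi)=\sum_{j\in\mathcal B}e^{\mathrm i\xi\cdot y_j}$ we get
\[
I=\frac1{2N}\int|\xi|^2|\nabla\Psi|^2\,\Pi\,d\xi\ge\frac cN\int_{|u|=1}\int_0^{1/s}|\nabla\Psi(\rho u)|^2\,d\rho\,du .
\]
For $0\le\rho\le1/s$, the Cauchy--Schwarz inequality yields
\[
\sum_{j\in\mathcal B}\big(1-\cos(\rho u\cdot y_j)\big)\le|\Psi(0)-\Psi(\rho u)|\le\Big(\frac1s\int_0^{1/s}|\nabla\Psi(\rho'u)|^2d\rho'\Big)^{1/2}.
\]
Average over $\rho$ and $u$. Each $j$ with $|y_j|\ge s$ contributes at least $c$ on the left. Squaring proves the claim.
\end{proof}

\begin{lemma}[Creation in Unit Time]\label{lem:unit}
For every $\eta>0$ there is $c_\eta\in(0,1]$ such that, for large $N$ and all initial states with $R_0\ge N^{-1/8}$,
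\[
\Prob\Big(\zeta_+\ge1,\ \int_0^1I\,dt<c_\eta R_0\Big)\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\theta\in(0,1)$, and let $T$ be the minimum of $1$ and the exit time of $R/R_0$ from $(\theta,1/\theta)$. By \eqref{eq:R}, $\Prob(T<1)\to0$ as $\theta\to0$, uniformly in $N$. Put $b_0=R_0/N$, $s=\theta^5b_0$, $k_s(x)=(|x|^2+s^2)^{1/2}$ and $u=-b_0e^{-k_s/b_0}$. Before $T$, the drift of $u(y_i)$ is at least
\[
e^{-k_s/b_0}\Big(\frac{b^2s^2}{2k_s^3}-\frac{|y_i|^2+b^2}{2b_0}-\ell|y_i|\Big)\ge c\theta^{-3}b_0\one_{\{|y_i|\le s\}}-C\theta^{-2}b_0 .
\]
Since $|u|\le b_0$, we get $\E\int_0^T\one_{\{|y_i|\le s\}}dt\le C\theta$. Sum over $i$ and apply Markov's inequality. With probability at least $1-C\theta$, the times $t\le T$ at which more than $N/2$ agents satisfy $|y_i|\le s$ have measure at most $1/2$.

At any other time before $T\wedge\zeta_+$, at least $N/2-M\sqrt N\ge N/4$ indices in $\mathcal B$ satisfy $|y_i|>s$. As $s\ge\theta^5N^{-9/8}\ge\varepsilon$, Lemma \ref{lem:pos} gives $I\ge c\theta^5R_0$ at these times. It remains to take $\theta$ small.
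\end{proof}

The next lemma is the origin of the third logarithm. Put $a=\tau^{-1/8}$ and $\mathcal N=\{\tau,\tau+1,\dots,30\tau\}$.

\begin{lemma}[Independent Geometric Brownian Motions]\label{lem:gbm}
Let $u_i\in[h^{12},h^5]$ be finitely many numbers with sum $1$. For independent Brownian motions $B_i$, set $Y_i(t)=u_ie^{B_i(t)-t/2}$ and $\widetilde Y_i=Y_i\one_{\{a^2\le Y_i\le a\}}$. With probability at least $1-e^{-c/a}$,
\[
\sum_{n\in\mathcal N}\max_i\widetilde Y_i(n)\ge c\ln L .
\]
\end{lemma}

\begin{proof}
Let $w=\ln(1/a)\ge(\ln L)/32$. By exponential tilting, $\E\widetilde Y_i(n)=u_i\Prob(B_i(n)+n/2\in J_i)$, where $J_i\subset[4\tau,12\tau]$ is an interval of length $w$. For $n\in\mathcal N$, the density of $B_i(n)+n/2$ is at most $\tau^{-1/2}$. At a point $z\in J_i$ it is at least $c\tau^{-1/2}$ whenever $|n-2z|\le\sqrt\tau$. Hence, for some $c_*>0$,
\begin{equation}\label{eq:first}
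\E\widetilde Y_i(n)\le u_iw\tau^{-1/2},\qquad\sum_{n\in\mathcal N}\E\widetilde Y_i(n)\ge c_*u_iw .
\end{equation}
On $\{\widetilde Y_i(n)>0\}$, the conditional expectation of $\sum_{j\ge0}\widetilde Y_i(n+j)$ given the path up to time $n$ is at most $a\sum_{j\ge0}\Prob(B_i(j)+j/2\le w)\le Caw$. So a sum $\xi$ of the $\widetilde Y_i(n)$ over any fixed subset of $\mathcal N$ satisfies $\E\xi^2\le C_*aw\,\E\xi$. For $\theta=1/(C_*aw)$ this gives
\begin{equation}\label{eq:laplace}
\E e^{-\theta\xi}\le1-\theta\,\E\xi+\tfrac12\theta^2\,\E\xi^2\le e^{-\theta\E\xi/2}.
\end{equation}

We reveal the paths one after another. Let $O_i$ be the set of $n\in\mathcal N$ such that $\widetilde Y_j(n)>0$ for some $j<i$. Let $\xi_i$ be the sum of $\widetilde Y_i(n)$ over $\mathcal N\setminus O_i$ if $|O_i|\le c_*\sqrt\tau/2$, and over $\mathcal N$ otherwise. By \eqref{eq:first}, its conditional mean given the earlier paths is at least $c_*u_iw/2$. By \eqref{eq:laplace}, $\E\exp(-\theta\sum_i\xi_i)\le e^{-\theta c_*w/4}$. Thus $\sum_i\xi_i\ge c_*w/8$ with probability at least $1-e^{-c/a}$.

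If $|O_i|\le c_*\sqrt\tau/2$ for all $i$, each time $n$ contributes to at most one $\xi_i$. Then the sum in the lemma is at least $\sum_i\xi_i$. Otherwise it is at least $a^2c_*\sqrt\tau/2\ge w$.
\end{proof}

\begin{lemma}[Regeneration]\label{lem:regen}
There is $c_1>0$ such that, if $X(y_0)\le2$ and $m_0=m(y_0)\ge L^{-3}$, then
\[
\Prob\Big(\zeta_+\ge31\tau,\ \int_0^{31\tau}I\,dt<c_1m_0\ln L\Big)\le L^{-10}.
\]
\end{lemma}

\begin{proof}
At most $4h^{-14}$ agents contribute to $m_0$. For these, $u_i=|y_i(0)|/m_0\in[h^{12},h^5]$. Define $Y_i$ as in Lemma \ref{lem:gbm}, using the Brownian motions $B_i$ of our system. As long as $|y_i|\ge N^{-1/2}$ and $R\le2$,
\[
d\ln|y_i|=dB_i-\big(\tfrac12+\tfrac\delta2+O(\tfrac1N)\big)dt-|y_i|^{-2}y_i\cdot dU ,
\]
and the last term has volatility at most $2N^{-1/2}$. By Doob's inequality, the probability that this stopped martingale leaves $[-\frac12,\frac12]$ by time $30\tau$ is at most $C\tau/N$. The probability that $B_i$ reaches $-L/4$ by then is at most $1/N$. Outside these two events, $|y_i|$ cannot reach $N^{-1/2}$ before $30\tau\wedge\zeta_+$. Hence, with probability at least $1-N^{-1/2}$, all these agents satisfy
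\[
|y_i(t)|\ge m_0Y_i(t)/2,\qquad t\le30\tau\wedge\zeta_+ .
\]
Put $x_n=\min(R_n,am_0)\one_{\{R_n\ge N^{-1/8}\}}$. On the last event, $\zeta_+\ge31\tau$ implies $x_n\ge\frac12m_0\max_i\widetilde Y_i(n)$ for $n\in\mathcal N$. Outside the exceptional event of Lemma \ref{lem:gbm}, it then implies $\sum_{n\in\mathcal N}x_n\ge cm_0\ln L$.

Let $E_n$ be the event that $\zeta_+<n+1$ or $\int_n^{n+1}I\,dt\ge c_{1/2}x_n$. By Lemma \ref{lem:unit}, its conditional probability given the past at time $n$ is at least $1/2$. Since $(1+e^{-t})/2\le e^{-t/4}$ for $t\in[0,1]$,
\[
\E\exp\Big(\sum_{n\in\mathcal N}\frac{x_n}{am_0}\big(\tfrac14-\one_{E_n}\big)\Big)\le1 .
\]
Therefore $\sum x_n\one_{E_n}\ge\frac14\sum x_n-m_0$ with probability at least $1-e^{-1/a}$. This proves the claim, because $1/a\ge L^{1/32}$.
\end{proof}

We next construct a function that gains $I$, loses a multiple of $m$, and has almost no martingale part. It has to be insensitive both to the largest agents and to the common noise $U$. A cutoff achieves the former, and pairwise distances achieve the latter.

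\begin{lemma}[Mass Balance]\label{lem:phi}
There is a $C^2$ function $\Phi$ on $H$ such that on $\{X\le2\}$:
\begin{enumerate}
\item[(i)] $0\le\Phi\le2\Lambda M+N^{-1/4}$, and $\Phi\ge1$ if $M=h^{-4}$ and $R\le1$;
\item[(ii)] $\A_\ell\Phi\ge I-2\Lambda m/\tau-h$;
\item[(iii)] $\vol(\Phi)^2\le h+C(\delta\tau)^2R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a nonincreasing $C^1$ function $\omega$ with $\omega=1$ on $[0,h^7]$, $\omega=0$ on $[h^6,\infty)$ and $|\omega'(s)|\le2/(\tau s)$. Let $s_0=h^6/N$, $g(s)=(1+s/s_0)^\delta$ and $\varphi(s)=\int_0^sg\omega$. Note that $g\le2\Lambda$ on $[0,h^6]$. The function $\chi(x)=\varphi(|x|)-|x|$ is $C^2$ on $\R^q$, since $\varphi'(0)=1$. Set
\[
\Phi=G+\sum_i\chi(y_i),\qquad G=\frac1{2N}\sum_{i,j}k(y_i-y_j).
\]
Let $\mathcal T=\{i:|y_i|>h^7\}$ and $M_{\mathcal T}=\sum_{i\in\mathcal T}|y_i|$. We have $|\mathcal T|\le4h^{-14}$.

(i) The upper bound follows from $G\le M+N\varepsilon$ and $\varphi(s)\le2\Lambda s$. The pairs with exactly one index in $\mathcal T$ give $G\ge M_{\mathcal T}-2|\mathcal T|M/N$. Also $G\ge M/2$, because $\sum_jy_j=0$. Moreover $\chi(y_i)\ge0$ for $i\notin\mathcal T$, and $\chi(y_i)\ge h^7-|y_i|$ for $i\in\mathcal T$. Hence
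\[
\Phi\ge h^7|\mathcal T|/2\ge0,\qquad\Phi\ge M/2-M_{\mathcal T}.
\]
Let $M=h^{-4}$ and $R\le1$. Either $M_{\mathcal T}\le M/4$, or $|\mathcal T|\ge M_{\mathcal T}^2\ge h^{-8}/16$. In both cases $\Phi\ge1$.

(ii) Let $i\ne j$ and $z=y_i-y_j$. Using $|y_i|^2+|y_j|^2=|z|^2+2y_i\cdot y_j$, we find that the drift of $k(z)$ is
\[
\tfrac12(|y_i|^2+|y_j|^2)\Delta k-\ell|z|^2/k\ge(y_i\cdot y_j)\Delta k-\tfrac\delta2(|y_i|+|y_j|).
\]
The diagonal terms of $I$ sum to at most $qMN^{-1/4}$. There are at most $M\sqrt N$ indices $i\notin\mathcal B$. For these we use $(y_i\cdot y_j)\Delta k\ge-q|y_j|$, which holds because $y_i\cdot y_j<0$ implies $|z|\ge|y_i|$. It follows that
\[
\A_\ell G\ge I-\tfrac\delta2M-qMN^{-1/4}-qM^2N^{-1/2}.
\]
With $s=|y_i|$, the drift of $\chi(y_i)$ minus $\delta s/2$ equals
\[
\tfrac s2\big(s\varphi''-\delta\varphi'\big)+\tfrac12\big(b^2-2s^2/N\big)\Delta\chi .
\]
Since $s\varphi''-\delta\varphi'=-\delta g\omega s_0/(s_0+s)+sg\omega'$, the first term is at least $-\delta\Lambda s_0-(2\Lambda s/\tau)\one_{\{h^7\le s\le h^6\}}$. We have $|\Delta\chi|\le C\Lambda/s$, and $\Delta\chi\ge0$ for $s\le h^7$. So the second term is at least $-C\Lambda(b^2h^{-7}+s/N)$. After summing over $i$, the errors total at most $\delta\Lambda h^6+N^{-1/5}\le h$.

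(iii) The martingale part of $\Phi$ is $\sum_i|y_i|D_i\cdot dW_i$, where
\[
D_i=\frac1N\sum_j\big(\nabla k(y_i-y_j)-\hat y_i\big)+\varphi'(|y_i|)\hat y_i-\frac1N\sum_j\nabla\chi(y_j).
\]
Comparing the directions of $(y_i-y_j,\varepsilon)$ and $(y_i,0)$ in $\R^{q+1}$ gives $|y_i|\,|\nabla k(y_i-y_j)-\hat y_i|\le2(|y_j|+\varepsilon)$. By the concavity of $g$,
\[
\frac1N\sum_j|\nabla\chi(y_j)|\le g(M/N)-1+|\mathcal T|/N\le C\delta\tau .
\]
Hence $\vol(\Phi)^2\le C\big(N(M/N+\varepsilon)^2+\Lambda^2h^6M+(\delta\tau)^2R^2\big)$, which implies (iii).
\end{proof}

We now fix $c_0=c_1/256$, so that regeneration outweighs the loss in (ii).

\begin{lemma}[One Cycle]\label{lem:cycle}
For every initial state with $X(y_0)=1$ there is a stopping time $T\le L^2$ with
\[
\E\big(\ln X_T+2T/L\big)\ge1/2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be the exit time of $X$ from $(1/N,2)$, and let $\eta>0$ be a small constant. Consider the events
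\[
\mathcal S=\Big\{\zeta>1,\ \Phi(y_0)+\int_0^1I\,dt<c_\eta\Big\},\qquad\mathcal K=\mathcal S^c\cap\{\zeta\le L^2,\ X_\zeta=1/N\}.
\]
If $R_0<1$, then $\mathcal S$ is empty by Lemma \ref{lem:phi}(i). If $R_0=1$, then $\Prob(\mathcal S)\le\eta$ by Lemma \ref{lem:unit}. We claim that $\Prob(\mathcal K)=o(1/L)$, uniformly in $y_0$. Each of the following statements fails with probability $o(1/L)$.
\begin{enumerate}
\item[(a)] Up to time $\zeta\wedge L^2$, the martingale part of $\Phi$ is at most $c_\eta/8$ in absolute value. Indeed, $\A_\ell R^2\ge R^2/2$ gives $\E\int_0^{\zeta\wedge L^2}R^2dt\le8$. By Lemma \ref{lem:phi}(iii), the martingale has variance at most $hL^2+C(\delta\tau)^2$.
\item[(b)] On every subinterval of $[0,L^2]$ of length at most $33\tau$, the oscillation of $\ln R$ is at most $L/4$. By \eqref{eq:R} and the exponential martingale inequality, this fails with probability at most $CL^2e^{-cL^2/\tau}$.
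\item[(c)] For integers $0\le n\le L^2$ and $j\ge0$, let $t_{n,j}$ be the first time $t\ge n\tau$ at which $y_t$ lies in the closed set $\{m\ge2^jL^{-3}\}$. Whenever $t_{n,j}+31\tau\le\zeta$, the integral of $I$ over $[t_{n,j},t_{n,j}+31\tau]$ is at least $c_12^jL^{-3}\ln L$. This follows from Lemma \ref{lem:regen} and the strong Markov property. Only $C\tau$ values of $j$ are relevant, as $m\le2h^{-4}$.
\end{enumerate}

Suppose that (a)--(c) and $\mathcal K$ all hold. By (b), we have $M_t\le\sqrt NR_t\le N^{-1/4}$ for $(\zeta-33\tau)_+\le t\le\zeta$. Since $X\le M$, this forces $\zeta>33\tau$. It also shows that $m<L^{-3}$ during this final interval.

Let $m_n^*$ be the maximum of $m$ on $[n\tau,(n+1)\tau]\cap[0,\zeta]$. If $m_n^*\ge L^{-3}$, then (c) applies to the largest $j$ with $2^jL^{-3}\le m_n^*$. So the integral of $I$ over $[n\tau,(n+32)\tau]\cap[0,\zeta]$ is at least $\frac12c_1m_n^*\ln L$. Almost every time lies in at most $32$ of these intervals. Therefore
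\[
\frac{2\Lambda}\tau\int_0^\zeta m\,dt\le2\Lambda\sum_nm_n^*\le o(1)+\frac{128\Lambda}{c_1\ln L}\int_0^\zeta I\,dt=o(1)+\frac12\int_0^\zeta I\,dt .
\]
Lemma \ref{lem:phi}(ii), statement (a) and the definition of $\mathcal S$ now give
\[
\Phi(y_\zeta)\ge\Phi(y_0)+\frac12\int_0^\zeta I\,dt-\frac{c_\eta}8-o(1)\ge\frac{c_\eta}4 .
\]
But $\Phi(y_\zeta)\le(2\Lambda+1)N^{-1/4}$ by Lemma \ref{lem:phi}(i). This contradiction proves the claim.

Let $T=1$ on $\mathcal S$ and $T=\zeta\wedge L^2$ otherwise. Outside $\mathcal S\cup\mathcal K$, either $X_T=2$, or $T=L^2$ and $\ln X_T\ge-L$. In both cases $\ln X_T+2T/L\ge\ln2$. On $\mathcal K$ this quantity is at least $-L$. On $\mathcal S$ it is at least $\ln R_1$, and $\E(\ln R_1)^2\le C$ when $R_0=1$. Its expectation is thus at least $(1-\eta)\ln2-C\sqrt\eta-o(1)$, which exceeds $1/2$ for small $\eta$.
\end{proof}

By homogeneity and the strong Markov property, Lemma \ref{lem:cycle} can be iterated. This produces bounded stopping times $T_n$ with $\E(\ln X_{T_n}+2T_n/L)\ge n/2$. For any $\varepsilon'>0$, Lemma \ref{lem:exp} and optional stopping give
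\[
\E\ln X_{T_n}\le C(N,\varepsilon')+(\gamma_{N,q}-\ell+\varepsilon')\,\E T_n .
\]
Letting $n\to\infty$ shows that $\gamma_{N,q}-\ell+\varepsilon'+2/L>0$. Hence
\[
\gamma_{N,q}-\frac{q-1}2\ge\frac\delta2-\frac2L=\frac{\ln\ln L+\ln c_0-4}{2L}.
\]
Together with \eqref{eq:upper}, this proves our main result.

\begin{theorem}[Triple Logarithm Law]\label{thm:law}
For every $q\ge1$ there are constants $C$ and $N_0$ such that
\[
\Big|\gamma_{N,q}-\frac{q-1}2-\frac{\ln\ln\ln N}{2\ln N}\Big|\le\frac C{\ln N},\qquad N\ge N_0 .
\]
In particular, $\gamma_{N,1}$ tends to zero and is \textbf{strictly positive} for all sufficiently large $N$.
\end{theorem}

\section{Full System}\label{sec:full}

We now restore the weights. Let $f$ be locally Lipschitz, $N\ge2$, $\sigma>0$ and $\lambda\in\R$. Constants may depend on $N,D,\alpha,\lambda,\sigma$, and in Subsection \ref{sec:global} also on $f$. We abbreviate
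\[
\lambda_N=\lambda-\sigma^2\gamma_{N,q}.
\]

\begin{definition}[Consensus and Exact Rate]
The \emph{consensus event} $\mathcal C$ is the event that all agents converge to one point of $\R^D$. Consensus has \emph{exact rate} $\delta$ if $t^{-1}\ln\operatorname{dist}(Z_t,\mathcal G^\star)\to-\delta$. The system is \emph{almost surely globally exponentially stable} with exact rate $\delta>0$ if this happens, together with $\mathcal C$, almost surely for every $Z_0\notin\mathcal G^\star$.
\end{definition}

\subsection{System Description}\label{sec:descr}

Split $\R^D$ into blocks of size $q$, indexed by $d=1,\dots,D/q$. With $v^n=Z^n-\nu$, both versions of CBO take the form
\begin{equation}\label{eq:block}
dZ^{n,d}=-\lambda v^{n,d}\,dt+\sigma|v^{n,d}|\,dW^{n,d}.
\end{equation}
For $q=1$ we have absorbed the sign of $v^{n,d}$ into the Brownian motion. The coefficients are locally Lipschitz and of linear growth, so there is a unique global solution. Translating $\R^D$ and rescaling each block by its own positive factor preserves \eqref{eq:block}, provided $f$ is transformed accordingly.

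Let $\bar Z$ be the arithmetic mean of the agents. For a fixed block, put $y_n=Z^{n,d}-\bar Z^d$ and $e=\nu^d-\bar Z^d$, and write $R^{(d)}$ for the Euclidean norm of $y$. Then $\operatorname{dist}(Z,\mathcal G^\star)^2=\sum_d(R^{(d)})^2$ and
\begin{equation}\label{eq:proj}
\begin{aligned}
dy_n&=-\lambda y_n\,dt+\sigma|y_n-e|\,dW^{n,d}-\frac\sigma N\sum_m|y_m-e|\,dW^{m,d},\\
d\bar Z^d&=\lambda e\,dt+\frac\sigma N\sum_m|y_m-e|\,dW^{m,d}.
\end{aligned}
\end{equation}
Since $e=\sum_m(a_m-1/N)y_m$, we have
\begin{equation}\label{eq:e}
|e|\le\Big(\sum_m(a_m-1/N)^2\Big)^{1/2}R^{(d)}\le R^{(d)} .
\end{equation}
A block with $R_0^{(d)}=0$ never moves. In every other block, $\ln R^{(d)}$ has bounded drift and volatility. For $e=0$, the equation for $y$ is \eqref{eq:lin} with $\ell=\lambda/\sigma^2$, run at speed $\sigma^2$.

At this point our analysis departs from \cite{GHN}. Let $P$ be the orthogonal projection of $\R^N$ onto the vectors with sum zero. Equation (3.8) of that paper replaces $P(v\circ dW)$ by $(Pv)\circ dW$. The entries of the first vector sum to zero, while those of the second in general do not.

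\subsection{Exact Rate and Sharp Threshold}

Let $\varepsilon>0$ and take $V_\pm$ from Lemma \ref{lem:exp}. Their first and second derivatives are $O(R^{-1})$ and $O(R^{-2})$. By \eqref{eq:proj} and \eqref{eq:e}, the processes $V_\pm(y_t)$ have bounded volatility. Moreover, there is $\eta>0$, independent of $f$, such that
\begin{equation}\label{eq:near}
\max_m|a_m-1/N|\le\eta\quad\Longrightarrow\quad
\begin{cases}\text{drift of }V_+(y_t)\le-\lambda_N+2\sigma^2\varepsilon,\\ \text{drift of }V_-(y_t)\ge-\lambda_N-2\sigma^2\varepsilon.\end{cases}
\end{equation}
On $\mathcal C$ all weights tend to $1/N$, and the martingale parts are $o(t)$ almost surely. Since $\varepsilon$ is arbitrary, every block with $R_0^{(d)}>0$ satisfies
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}t^{-1}\ln R_t^{(d)}=-\lambda_N\qquad\text{almost surely on }\mathcal C .
\end{equation}
If $\lambda_N<0$, this contradicts $R_t^{(d)}\to0$, so $\mathcal C$ is a null event. The next lemma treats the opposite case.

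\begin{lemma}[Capture]\label{lem:capture}
Let $\lambda_N>0$. There is a radius $\rho$, independent of $f$, such that $\Prob(\mathcal C)\ge p_0>0$ whenever $|Z_0^{n,d}|\le1$ for all $n,d$. The number $p_0$ depends on $f$ only through a modulus of continuity on $\{|x|\le\rho\}$.
\end{lemma}

\begin{proof}
Replacing $\lambda$ by a large $\lambda'$ on $[0,1]$ amounts to adding the bounded drifts $(\lambda'-\lambda)\hat v^{n,d}/\sigma$ to the Brownian motions. Under the corresponding Girsanov measure $\mathbb Q$, \eqref{eq:proj} and \eqref{eq:e} give $\E_{\mathbb Q}(R_t^{(d)})^2\le Ce^{-\lambda't}$, and then $\E_{\mathbb Q}|\bar Z_1|\le C$. These constants do not depend on $\lambda'$. So there is $\rho_1$ such that, for every $s>0$, the event
\[
\big\{|\bar Z_1|\le\rho_1,\ \max_dR_1^{(d)}\le s\big\}
\]
has $\mathbb Q$-probability at least $1/2$ for a suitable $\lambda'$. By the Cauchy--Schwarz inequality, its $\Prob$-probability has a positive lower bound that depends on $s$ but not on $f$.

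Restart from such a state, and let $\rho=\rho_1+2$. Let $T$ be the first time at which $|\bar Z|=\rho_1+1$ or some $R^{(d)}=\sqrt s$. Choose $\varepsilon$ with $2\sigma^2\varepsilon=\lambda_N/2$. If $s$ is small in terms of the modulus of continuity, then \eqref{eq:near} applies up to $T$. By the exponential martingale inequality there is $C_1$, independent of $s$, such that with probability at least $3/4$
\[
R_t^{(d)}<C_1se^{-\lambda_Nt/4}\qquad\text{for all }t\le T\text{ and all }d.
\]
Stop $\bar Z$ at $T$ or when this bound first fails. The stopped process has total drift at most $Cs$ and quadratic variation at most $Cs^2$. It converges, and for small $s$ it stays within distance $1/2$ of its starting point with probability at least $3/4$. If also $C_1s<\sqrt s$, then $T=\infty$ and $\mathcal C$ hold with probability at least $1/2$.
\end{proof}

After rescaling, the lemma bounds $\Prob(\mathcal C)$ from below uniformly on every ball of initial states. By the Markov property and L\'evy's zero--one law, $\mathcal C$ holds almost surely on the event that $Z_t$ visits some fixed ball at arbitrarily large times. We summarize.

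\begin{theorem}[Exact Rate and Sharp Threshold]\label{thm:rate}
Let $f$ be locally Lipschitz and $Z_0\notin\mathcal G^\star$.
\begin{enumerate}
\item[(i)] Almost surely on $\mathcal C$, consensus has \textbf{exact rate} $\lambda-\sigma^2\gamma_{N,q}$.
\item[(ii)] If $\lambda<\sigma^2\gamma_{N,q}$, then $\Prob(\mathcal C)=0$.
\item[(iii)] If $\lambda>\sigma^2\gamma_{N,q}$, then $\Prob(\mathcal C)>0$, and almost surely either $\mathcal C$ holds or $|Z_t|\to\infty$.
\end{enumerate}
\end{theorem}

By \eqref{eq:small} we have $\gamma_{N,1}>-1/2$. The rate $\lambda+\sigma^2/2$ stated in \cite[Theorem 3.4]{GHN} is therefore not attained for any $N$.

\subsection{Global Exponential Stability}\label{sec:global}

To exclude divergence we use the behavior of $f$ at infinity. Assume that
\begin{equation}\label{eq:ass}
f-f_0\text{ is bounded and uniformly continuous for some }f_0\in C^2\text{ with }cI_D\le\nabla^2f_0\le CI_D .
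\end{equation}
Assume also that $\lambda_N>0$ and $\lambda>\sigma^2(q-2)/2$. By \eqref{eq:small} and Theorem \ref{thm:law}, the second inequality follows from the first if $q\le2$ or if $N$ is large.

We measure the swarm on a scale adapted to the slope of $f_0$. With $\nabla_d$ the gradient in block $d$, let
\[
[x]_o=\sum_d|\nabla_df_0(o)|\,|x^d|+|x|^2,\qquad\mathcal D(Z)=1+\max_{n,m}\,[Z^n-Z^m]_{Z^m}.
\]
We have $[x+x']_o\le2[x]_o+2[x']_o$ and $[x]_{o'}\le C([x]_o+|o-o'|^2)$. Hence, for every $o\in\R^D$,
\begin{equation}\label{eq:D}
\mathcal D(Z)\le1+C\max_n\,[Z^n-o]_o .
\end{equation}
Suppose that $\mathcal D(Z_0)\le K_0$. Move the origin to $o=Z_0^1$ and use $2K_0/(1+|\nabla_df_0(o)|)$ as the unit of length in block $d$. Then Lemma \ref{lem:capture} applies, and by \eqref{eq:ass} the modulus of continuity can be chosen independently of $o$. Thus
\begin{equation}\label{eq:unif}
\inf\{\Prob(\mathcal C):\mathcal D(Z_0)\le K_0\}>0\qquad\text{for every }K_0 .
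\end{equation}
We show in three steps that one such set is reached from every initial state.

\paragraph{The best value rarely increases much.}
Put $f_n=f_0(Z^n)$ and
\[
F=-\frac1\alpha\ln\sum_ne^{-\alpha f_n},\qquad p_n=e^{-\alpha(f_n-F)},\qquad G_n^2=\sum_d|\nabla_df_0(Z^n)|^2|v^{n,d}|^2 .
\]
Then $F\le\min_nf_n\le F+C$ and $cp_n\le a_n\le Cp_n$. By convexity, $f_0(\nu)\le\sum_na_nf_n\le\min_nf_n+C$. Strong convexity now gives
\begin{equation}\label{eq:v}
c|v^n|^2\le f_0(\nu)-f_n+\nabla f_0(Z^n)\cdot v^n\le C(1+G_n).
\end{equation}
So $f_n$ has volatility $\sigma G_n$ and a drift $\beta_n$ with $|\beta_n|\le C(1+G_n)$.

Let $k$ minimize $f_n$, and put $J=\sum_{n\ne k}p_nG_n^2$. From $\sum_na_nv^n=0$ and $a_k\ge c$ we get $|v^{k,d}|\le C\sum_{n\ne k}p_n|v^{n,d}|$. Moreover $|\nabla_df_0(Z^k)|\le|\nabla_df_0(Z^n)|+C(|v^n|+|v^k|)$. With \eqref{eq:v} and the Cauchy--Schwarz inequality, this yields
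\[
G_k\le C\sum_{n\ne k}p_n(G_n+|v^n|^2)\le C(1+\sqrt J).
\]
Since $p_n\le1/2$ for $n\ne k$, the drift of $F$ is
\[
\sum_np_n\beta_n-\frac{\alpha\sigma^2}2\sum_np_n(1-p_n)G_n^2\le C-cJ,
\]
and $\vol(F)^2=\sigma^2\sum_np_n^2G_n^2\le C(1+J)$. Hence $\exp(c'F_t-Ct)$ is a supermartingale for small $c'>0$. For every $t_0$ there is thus $C_0=C_0(t_0)\ge1$ such that all stopping times $T\le t_0$ satisfy
\begin{equation}\label{eq:C0}
\E(F_T-F_0)_+\le C_0,\qquad\E\mathcal D_T\le C_0\mathcal D_0 .
\end{equation}
For the second bound we use \eqref{eq:D} with $o=Z_0^1$, together with Gronwall's lemma in each block, where $|v^{n,d}|\le2\max_m|Z^{m,d}-o^d|$.

\paragraph{Unless the best value drops, the weighted mean hardly moves.}
From now on, $k$ is the minimizing index at time $0$ and $o=Z_0^k$. For $K>0$, let $T$ be the minimum of $t_0$ and the first time at which $F=F_0-K$. Let $u^n$ solve
\[
du^{n,d}=-\lambda u^{n,d}\,dt+\sigma|u^{n,d}|\,dW^{n,d},\qquad u_0^n=Z_0^n-o .
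\]
Fix $\eta>0$, and write $K'$ for constants that may depend on $t_0,K,\eta$ but not on $Z_0$. We claim that
\begin{equation}\label{eq:frozen}
\Prob\big(\max_n\,[Z_T^n-o-u_T^n]_o>K'\big)\le\eta .
\end{equation}

Up to $T$, the process $\xi=f_k-F_0+K+1$ is at least $1$, and $\xi_0\le K+C$. The drift of $\ln\xi$ is at most $C-cG_k^2/\xi^2$. So
\[
\ln\xi_t+c\int_0^tG_k^2\,\xi^{-2}ds+C(t_0-t),
\]
stopped at $T$, is a nonnegative supermartingale. Its maximal inequality gives $\int_0^TG_k^2\,dt<K'$ with probability at least $1-\eta/3$. By \eqref{eq:v} and \eqref{eq:block}, we then also have $\sup_{t\le T}|Z_t^k-o|<K'$ outside a further event of probability $\eta/3$. Let $T'$ be the minimum of $T$ and the first time at which one of these two bounds is reached.

Put $g_d=1+|\nabla_df_0(o)|$. Up to $T'$ we have $g_d\le K'+|\nabla_df_0(Z^k)|$, and therefore $\int_0^{T'}g_d^2|v^{k,d}|^2dt\le K'$. Equation \eqref{eq:block} gives $\E\sup_{t\le T'}g_d^2|Z_t^{k,d}-o^d|^2\le K'$. As $\nu=Z^k-v^k$, it follows that
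\[
\E\int_0^{T'}g_d^2|\nu^d-o^d|^2dt\le K'.
\]
The equations for $Z^n-o$ and $u^n$ differ only by the shift $\nu-o$ inside their Lipschitz coefficients. Gronwall's lemma gives $\E\,g_d^2|Z_{T'}^{n,d}-o^d-u_{T'}^{n,d}|^2\le K'$, and Markov's inequality proves \eqref{eq:frozen}.

\paragraph{A Lyapunov function.}
Each $|u^{n,d}|$ is a geometric Brownian motion with negative logarithmic drift $\sigma^2(q-2)/2-\lambda$, or vanishes identically. For a small fixed $\theta\in(0,1/2]$ we thus have $\E\max_n[u_{t_0}^n]_o^\theta\le Ce^{-ct_0}\mathcal D_0^\theta$. If $\Prob(T<t_0)\le\eta$, then \eqref{eq:D}, \eqref{eq:C0}, \eqref{eq:frozen} and H\"older's inequality give
\begin{equation}\label{eq:contr}
\E(\mathcal D_T/\mathcal D_0)^\theta\le Ce^{-ct_0}+(2C_0\eta)^{1/2}+K'\mathcal D_0^{-\theta}.
\end{equation}
Choose $t_0$, and then $\eta$, so that the first two terms are at most $1/9$ each. Next choose $K$ with $\eta K\ge1+C_0+(C_0+1)\ln C_0$. Finally choose $K_0$ so that the third term is at most $1/9$ for $\mathcal D_0>K_0$.

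Let $V=F+(C_0+1)\ln\mathcal D$ and $\mathcal D_0>K_0$. If $\Prob(T<t_0)\le\eta$, then \eqref{eq:contr} and Jensen's inequality give $\E\ln(\mathcal D_T/\mathcal D_0)\le-1$. Otherwise $\E(F_T-F_0)\le C_0-\eta K$. In both cases \eqref{eq:C0} yields
\[
\E V_T\le V_0-1 .
\]
Since $V$ is bounded below, iterating this step shows that $\{\mathcal D\le K_0\}$ is reached almost surely. By \eqref{eq:unif}, $\Prob(\mathcal C)$ has a positive lower bound over all initial states. L\'evy's zero--one law then gives $\Prob(\mathcal C)=1$. With \eqref{eq:rate}, we arrive at the following result.

\begin{theorem}[Almost Sure Global Exponential Stability]\label{thm:global}
Let $f$ be locally Lipschitz and satisfy \eqref{eq:ass}, and let $\lambda>\sigma^2\gamma_{N,q}$. If $q\ge3$, assume also $\lambda>\sigma^2(q-2)/2$, which is automatic for large $N$. Then CBO is \textbf{almost surely globally exponentially stable} with exact rate $\lambda-\sigma^2\gamma_{N,q}$, for every $\alpha>0$.
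\end{theorem}

\section{Consequences for the Rastrigin Function}\label{sec:ras}

The Rastrigin function $f(x)=|x|^2+10\sum_{d=1}^D(1-\cos(2\pi x_d))$, the main benchmark in \cite{GHN}, satisfies \eqref{eq:ass}. Let $\lambda>0$ and $Z_0\notin\mathcal G^\star$. Theorems \ref{thm:law}, \ref{thm:rate} and \ref{thm:global} give the following phase diagram, for every $\alpha>0$.
\begin{itemize}
\item \textbf{Anisotropic noise, $N=2$ or $N=3$.} Consensus is almost sure for every $\sigma$, with exact rates $\lambda+\sigma^2/4$ and $\lambda+\sigma^2/6$. Here noise does stabilize.
\item \textbf{Anisotropic noise, large $N$.} The probability of consensus is one for $\sigma<\sigma_c$ and zero for $\sigma>\sigma_c$, where, independently of $D$,
\[
\sigma_c^2=\frac\lambda{\gamma_{N,1}}=\frac{2\lambda\ln N}{\ln\ln\ln N+O(1)} .
\]
This exceeds the mean-field bound $2\lambda$ of \cite{FKR2} by an unbounded factor. For fixed $\sigma$, the rate tends to $\lambda$ from below as $N\to\infty$.
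\item \textbf{Isotropic noise, $D\ge2$, large $N$.} The same dichotomy holds with $\sigma_c^2=\lambda/\gamma_{N,D}$. This value tends to $2\lambda/(D-1)$ from below, compared with the mean-field bound $2\lambda/D$ of \cite{FKR1}.
\end{itemize}

Our proofs do not cover the critical value $\sigma=\sigma_c$, nor do they identify the smallest $N$ with $\gamma_{N,1}>0$. For moderate $N$, the threshold is given by \eqref{eq:gamma} rather than by the asymptotic law. The results concern the time-continuous system and the formation of consensus, and make no statement about the distance between the limit point and the minimizer.

\end{document}
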